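# How Many Probability Levels Does a Stochastic Tube Need? Sharp Bounds for Scalar Tubes Verified Step by Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic predictive controller of Schlüter and Allgöwer carries one scalar tube size per probability level. We determine how small such a tube can be with $m$ levels, over all recursions that certify each step from the sizes and levels of the preceding step alone. Let the disturbance magnitudes be i.i.d. with maximum $1$, mean $\mu$ and standard deviation $\sigma$, and let $N$ be the size of the robust tube. Fixed levels save at most $m$. Levels that vary along the horizon save only $o(N)$ if $m=o(\log N)$. If the magnitudes have a density and $\log N\ll m\le N^\gamma$ with $\gamma<1$, the smallest size is
$$\mu N+(1+o(1))\,\sigma N\sqrt{\log(N/m)/m}.$$

**Keywords:** Predictive control, Stochastic control, Constraint tightening, Lower bounds

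## 1. Introduction

Tube-based stochastic model predictive control (SMPC) enforces a chance constraint by keeping the nominal prediction one tube size away from the constraint boundary. Schlüter and Allgöwer (2019) obtain an inexpensive nonlinear scheme by adding one scalar state $s^p$ for each probability level $p$ to the robust scheme of Köhler et al. (2019). Their recursion treats the latest disturbance by its $p$-quantile and all earlier ones by their worst case. They observe conservatism and propose trading it against complexity.

In their recursion, the levels below one do not exchange information. One could couple them, add auxiliary levels, and change the levels along the horizon. This paper asks how much all such modifications can achieve with $m$ levels, as long as the tube is still verified one step at a time.

Let $N$ be the robust tube size in units of the largest disturbance. It is about $1/(1-\rho)$ for contraction rate $\rho$ and a long horizon. For i.i.d. disturbance magnitudes, the true quantile of the scalar error bound is $\mu N+O(\sqrt N)$. For any fixed $p\in(0,1)$, we prove the following.

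- With fixed levels, the tube size is at least $N-m$ (Theorem 1).
- With time-varying levels and $2\le m\le\log N$, the best saving is of order $mN/\log N$. This holds for nonconstant magnitudes under a mild integrability condition (Theorem 2).
- For magnitudes with a density and $\log N\ll m\le N^\gamma$, $\gamma<1$, the least excess over $\mu N$ is asymptotically $\sigma N\sqrt{\log(N/m)/m}$, including the constant (Theorem 3).

The lower bounds in Theorems 2 and 3 allow arbitrary schedules of levels. They rest on a barrier functional of the error distribution. The matching constructions certify probabilities measured from the start of the prediction.

### Related work

Nested tubes with several confidence levels, linked by one-step conditions, were proposed for linear SMPC by Cannon et al. (2009). Köhler et al. (2023) analyze the conservatism of robust-stochastic tightening and reduce it by conditioning on earlier states. Köhler and Zeilinger (2024) and Liu et al. (2024) obtain nonlinear tubes from moments and moment generating functions, so their methods lie outside the class studied here.

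Propagating finitely many outward-rounded quantiles is the basis of probabilistic arithmetic (Williamson and Downs, 1990). Cohen et al. (2018) optimize a single one-sided rounding. Related recursions appear in approximate counting (Štefankovič et al., 2012) and in distributional dynamic programming (Rowland et al., 2024). Their guarantees use a number of levels polynomial in the horizon. We know of no earlier lower bound for repeated rounding with freely chosen levels.

### Notation

The lower $p$-quantile of $S$ is $Q_p(S)=\min\{x:\mathbb P[S\le x]\ge p\}$. For a discrete set $\mathcal G\subset\mathbb R$, we write $\lceil x\rceil_{\mathcal G}$ for its smallest point not below $x$, or $+\infty$ if there is none. Logarithms are natural, and $-\log y=+\infty$ for $y\le0$.

## 2. Preliminaries

### 2.1 Problem setup

Let $e_k=\sqrt{V_\delta}$ be the prediction error, measured by an incremental Lyapunov function $V_\delta$. The tubes under study rest on the estimate
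$$e_{k}\le\rho e_{k-1}+R_{k},\qquad e_0=0, \tag{1}$$
where $R_k$ is the disturbance magnitude.

**Assumption 1.** We have $\rho\in(0,1]$. The $R_k$ are independent copies of a random variable $R\in[0,1]$ with essential supremum $1$, mean $\mu$ and standard deviation $\sigma$.

Estimate (1) can be an equality even for zero-mean disturbances. Take $x^+=(\rho\|x\|_1,\ \pm R)\in\mathbb R^2$ with a fair random sign, $V_\delta=\|x-z\|_1^2$, and the nominal trajectory $z=0$.

The robust tube size is $N_k=\sum_{j<k}\rho^j$. In this setting, the recursion of Schlüter and Allgöwer reads $s^p_k=\rho s^1_{k-1}+Q_p(R)$ and gives
$$s^p_k=N_k-(1-Q_p(R)),\qquad k\ge1. \tag{2}$$

Throughout, the law of $R$ and the level $p\in(0,1)$ are fixed. We consider a prediction step $k\ge1$ and write $N=N_k$. Note that $N\le k$ and $1-\rho\le1/N$. In limits as $N\to\infty$, both $\rho$ and $k$ may vary.

### 2.2 Tubes with finitely many levels

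**Definition 1.** A *tube with $m$ levels* consists, for every $j\ge0$, of levels and sizes
$$0\le p_{j,1}\le\dots\le p_{j,m+1}=1,\qquad 0\le s_{j,1}\le\dots\le s_{j,m+1}.$$
A random variable $e\ge0$ *fits* at step $j$ if $\mathbb P[e\le s_{j,i}]\ge p_{j,i}$ for all $i$. The tube is *inductive* if $\rho e+R$ fits at step $j+1$ whenever $e$ fits at step $j$ and is independent of $R$. Its backoff is
$$s^p_j=\min\{s_{j,i}:p_{j,i}\ge p\}.$$
The levels are *fixed* if they do not depend on $j$.

The definition places no restriction on how sizes and levels are computed. It only requires that the statements certified at one step imply those at the next. The tube (2) is inductive with fixed levels.

Let $s^*(m)$ be the infimum of $s^p_k$ over all inductive tubes with $m$ levels. The process that satisfies (1) with equality fits every inductive tube, so $s_{j,m+1}\ge N_j$.

### 2.3 Description by rounding

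For grids $\mathcal G_1,\mathcal G_2,\dots$ of at most $m$ real points each, define
$$S_0=0,\qquad S_j=\min\{\lceil\rho S_{j-1}+R_j\rceil_{\mathcal G_j},\,N_j\}. \tag{3}$$
Then $S_j\ge\rho S_{j-1}+R_j$, and $S_j$ takes at most $m+1$ values.

**Proposition 1.** Under Assumption 1, $s^*(m)$ is the infimum of $Q_p(S_k)$ over all such grids.

*Proof.* Given an inductive tube, take $\mathcal G_j=\{s_{j,1},\dots,s_{j,m}\}$. The variable $S_0$ fits. If $S_{j-1}$ fits, so does $\rho S_{j-1}+R_j$. Rounding carries no value past a grid point, and $S_j\le N_j\le s_{j,m+1}$. Hence $S_j$ fits, and $Q_p(S_k)\le s^p_k$.

Conversely, given grids, take as sizes their points clipped to $[0,N_j]$, padded with $N_j$. Set $p_{j,i}=\mathbb P[S_j\le s_{j,i}]$. A variable fits exactly when it is stochastically dominated by $S_j$. The tube is therefore inductive, with backoff $Q_p(S_k)$. ∎

## 3. Limits of Stochastic Constraint Tightening

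Section 3.1 treats fixed levels, and Section 3.2 introduces scheduled ones. Section 3.3 develops the functional behind the lower bounds. The sharp asymptotic law follows in Section 3.4.

### 3.1 Fixed levels

Each fixed level saves at most one worst-case disturbance, however the levels are coupled.

**Theorem 1.** Under Assumption 1, every inductive tube with $m$ fixed levels satisfies $s^p_k\ge N-m$.

*Proof.* After discarding redundant levels, we may assume $0=p_0<p_1<\dots<p_{m+1}=1$. Let $e$ equal $s_{j,i}$ with probability $p_i-p_{i-1}$. This variable fits at step $j$, so
$$\mathbb P[\rho e+R\le s_{j+1,i}]\ge p_i.$$
Let $i\le m$. If $s_{j+1,i}<\rho s_{j,i+1}$, only the first $i$ values of $e$ contribute to this probability. Their total mass is $p_i$, so $\rho s_{j,i}+R\le s_{j+1,i}$ almost surely. In all cases,
$$s_{j+1,i}\ge\min\{\rho s_{j,i+1},\ \rho s_{j,i}+1\}.$$
Since $s_{j,m+1}\ge N_j$ and $N_{j+1}=\rho N_j+1$, induction on $j$ gives $s_{j,i}\ge N_j-(m+1-i)$. ∎

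### 3.2 Scheduled levels

Time-varying levels can give up a little probability to the robust tube at each step. Both of our constructions do this with a moving lattice,
$$\mathcal G_j=\{a_j+ih:0\le i<m\},\qquad a_j=\rho a_{j-1}+\beta .$$
Suppose $S_{j-1}\le a_{j-1}+U_{j-1}$ with $U_{j-1}\in\{0,h,2h,\dots\}$. Then $\rho S_{j-1}+R_j\le a_j+U_{j-1}+R_j-\beta$. Consequently,
$$S_j\le a_j+U_j,\qquad U_j=\max\{0,\ U_{j-1}+h\lceil(R_j-\beta)/h\rceil\}, \tag{4}$$
provided that $U_j<mh$.

For $t\in(0,1]$, let
$$\Gamma_t=\int_0^t-\log\mathbb P[R\ge x]\,dx.$$
This is finite for $t<1$. It is also finite for $t=1$ if, for example, $\mathbb P[R\ge1-x]$ is bounded below by a multiple of a power of $x$.

**Theorem 2.** Let Assumption 1 hold and $N>1$. For all $m$ and $t\in(0,1]$,
$$s^*(m)\ge N\Big(t-\frac{2m\Gamma_t}{\log N}\Big)-\sqrt N\Big(\log\frac1p+\frac4{\log N}\Big). \tag{5}$$
If $R$ is not constant, there is $c>0$ such that, for all large $N$ and $2\le m\le\log N$,
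$$s^*(m)\le N\Big(1-\frac{cm}{\log N}\Big). \tag{6}$$

In particular, $m=o(\log N)$ forces $s^*(m)/N\to1$ for every law of $R$. If $\Gamma_1<\infty$, the savings in (5) and (6) have the same order. We defer the proof to Section 3.4.

### 3.3 A barrier functional

Fix $L>0$. Let $K>0$, and let $S$ take finitely many values, with distribution function $F$. Define
$$y(x)=1-F(x)e^{(\ell-x)/K},\qquad D_S(\ell)=\int_{\mathbb R}-\log y(x)\,dx,$$
$$\Psi_K(S)=\sup_{\ell\in\mathbb R}\big\{\ell-D_S(\ell)/L\big\}.$$
The barrier $D_S$ keeps $F$ below the exponential $e^{(x-\ell)/K}$. Thus $\Psi_K$ cannot be made large by moving a small mass far away.

**Proposition 2.** The functional has the following properties.

(a) It is monotone in $S$. Moreover, $\Psi_K(S+a)=\Psi_K(S)+a$, and $\Psi_{aK}(aS)=a\Psi_K(S)$ for $a>0$.

(b) We have $\Psi_K(0)\ge-\pi^2K/(6L)$ and $Q_p(S)\ge\Psi_K(S)-K\log(1/p)$.

(c) Put $W_\alpha(t)=(e^{t/K}-\alpha)^{-1}$. The supremum is attained at an $\ell$ for which
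$$\int_0^1W_\alpha(Q_\alpha(S)-\ell)\,d\alpha=L,\qquad y(x)\ge e^{-L}\ \text{ for all }x. \tag{7}$$

*Proof.* Part (a) follows from the definition and a change of variables.

For (b), note that $D_0(0)=\pi^2K/6$. If $D_S(\ell)$ is finite, right-continuity gives $y\ge0$ everywhere. At $x=Q_p(S)$, this yields $\ell\le Q_p(S)+K\log(1/p)$. Finally, $D_S\ge0$.

For (c), the function $D_S$ is convex. It is differentiable on the half-line of those $\ell$ for which $\min y>0$. There,
$$-\log y(x)=\int_0^{F(x)}W_\alpha(x-\ell)\,d\alpha,\qquad D_S(\ell)=\int_0^1\!\!\int_{Q_\alpha(S)}^\infty W_\alpha(x-\ell)\,dx\,d\alpha. \tag{8}$$
Hence $D_S'(\ell)$ is the integral in (7), which tends to $0$ as $\ell\to-\infty$.

Since $W_\alpha$ decreases and $Q_\alpha(S)\le x$ for $\alpha\le F(x)$, we have $D_S'(\ell)\ge-\log y(x)$ for every $x$. Thus $D_S'$ diverges at the right end of the half-line and takes the value $L$. That point is a maximizer and satisfies (7). ∎

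The next proposition is the main step. It shows that every sequence of roundings advances the functional faster than the mean disturbance does.

**Proposition 3.** Let Assumption 1 hold and let $R$ have a density $r$. For every $\delta\in(0,1)$, there are $B\in\mathbb N$ and $\nu_0>0$, depending only on $\delta$ and $r$, with the following property. Suppose that
$$\nu:=\sigma\sqrt{L/M}\le\nu_0,\qquad \eta:=e^L/K\le\nu_0\nu .$$
Let $X_0$ be finitely valued and independent of $R_1,\dots,R_B$. For $1\le j\le B$, let $X_j\ge X_{j-1}+R_j$ take at most $M$ values. Then
$$\Psi_K(X_B)\ge\Psi_K(X_0)+B\big(\mu+(1-\delta)\nu\big).$$

*Proof.* Rounding adds little where the grid is fine. We make up the difference there by a change of measure, whose cost is bounded by the number of grid points. Below, $o(\cdot)$ refers to $\nu_0\to0$ with $B$ and $r$ fixed, uniformly in all other data.

*I. Refined grids:* Extend the value set of $X_j$ to a grid on the whole line, with cells of length at most $3\nu$. We can do this so that all but at most $M$ cells have length exactly $3\nu$. Let $d_j(x)\in[0,3\nu)$ be the amount by which this grid rounds $x$ up.

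On a cell of length $h$, set $c_j=(3\nu-h)/2$. Then $d_j+c_j-3\nu/2$ is bounded by $3\nu/2$ in absolute value and has mean zero on every cell. Also,
$$\int c_j^2\le M\max_{0\le h\le3\nu}\frac{h(3\nu-h)^2}{4}=M\nu^3=\sigma^2L\nu. \tag{9}$$

For $z_0=z$, put $Y_j=z_{j-1}+R_j$ and $z_j=Y_j+d_j(Y_j)$. The random map $G(z)=z_B$ is nondecreasing, and $X_B\ge G(X_0)$. By monotonicity of $\Psi_K$, we may assume $X_B=G(X_0)$.

*II. Change of measure:* Write $R_{>j}=R_{j+1}+\dots+R_B$, and define
$$q(x)=1+\sigma^{-2}\sum_{j=1}^B(R_j-\mu)\,c_j(x-R_{>j}).$$
Then $\mathbb Eq(x)=1$ and $q=1+o(1)$. The summands are orthogonal: in the product of terms $i<j$, the factor $R_i-\mu$ is independent of the rest. By (9),
$$\int\mathbb E[q\log q]\,dx\le\big(\tfrac12+o(1)\big)\int\mathbb E(q-1)^2\,dx\le\big(\tfrac12+o(1)\big)BL\nu. \tag{10}$$

*III. Mean displacement:* Put $\bar z=z+B(\mu+3\nu/2)$. We claim that $B$ can be chosen so that, for every $z$,
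$$\Big|\mathbb E\int_{\bar z}^{G(z)}q(x)\,dx\Big|\le\frac{\delta B\nu}{2}+o(\nu). \tag{11}$$

The constant term of $q$ contributes $\sum_j(\mathbb Ed_j(Y_j)-3\nu/2)$.

For the $j$-th summand of $q$, let $C_j$ be an antiderivative of $c_j$. The lower limit $\bar z$ contributes zero by independence. At the upper limit, $G(z)-R_{>j}$ differs from $z+R_1+\dots+R_j$ by at most $3B\nu$. Since $C_j$ is $3\nu/2$-Lipschitz, the contribution is, up to $o(\nu)$,
$$\sigma^{-2}\,\mathbb E[(R_j-\mu)C_j(z+R_1+\dots+R_j)]=\mathbb E\,c_j(z+R_1+\dots+R_{j-1}+R^*).$$
Here $R^*$ is independent, with probability density $\sigma^{-2}\mathbb E[(R-\mu)\mathbf 1_{R>t}]$ on $[0,1]$. The equality follows from Fubini's theorem. It is the zero-bias identity of Goldstein and Reinert (1997).

Let $\varepsilon_j$ be the $L^1$ distance between the densities of $R_1+\dots+R_{j-1}+R^*$ and $R_1+\dots+R_j$. Standardized sums of i.i.d. variables with a density and finite variance converge to the normal law in total variation (Prokhorov, 1952). Shifts of size at most one therefore have a vanishing effect on the law of $R_1+\dots+R_{j-1}$, and $\varepsilon_j\to0$. Fix $B$ with $3\sum_{j\le B}\varepsilon_j\le\delta B$.

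Each rounding before $Y_j$ moves a point by at most $3\nu$ and is followed by convolution with $r$. Hence the densities of $Y_j$ and $z+R_1+\dots+R_j$ have $L^1$ distance at most
$$(j-1)\sup_{|a|\le3\nu}\|r(\cdot+a)-r\|_1=o(1).$$
The expectation in (11) thus differs by at most $\delta B\nu/2+o(\nu)$ from
$$\sum_j\mathbb E\big[d_j(Y_j)+c_j(Y_j)-3\nu/2\big].$$

The density of $Y_j$ is a mixture of translates of $r$. Each translate is within $o(1)$ in $L^1$ of its cellwise average. Indeed, this holds for continuous compactly supported functions, and averaging is an $L^1$ contraction. By the zero-mean property in Part I, the last sum is $o(\nu)$. This proves (11).

*IV. Change of the barrier:* Let $\ell$ satisfy (7) for $X_0$, and put $\ell'=\ell+B(\mu+3\nu/2)$. Let $F$ be the distribution function of $X_0$. Let $F_G$ be that of $G(X_0)$ given $R_1,\dots,R_B$, and set
$$Z(x)=1-F_G(x)e^{(\ell'-x)/K}.$$
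For small $\nu_0$, we have $\ell'-\ell\le2B$, and (7) gives
$$F(x)e^{(\ell'-x)/K}\le(1-e^{-L})e^{2B/K}\le1-e^{-L}/2. \tag{12}$$
Since $F_G\le F$, it follows that $Z>0$. Jensen's inequality under the density $q(x)$ yields
$$-\log\mathbb EZ\le\mathbb E[-q\log Z]+\mathbb E[q\log q].$$
Write $z_\alpha=Q_\alpha(X_0)$. The $\alpha$-quantile of $F_G$ is $G(z_\alpha)$. Integrating over $x$ and using (8) and (10), we obtain
$$D_{X_B}(\ell')\le\int_0^1\mathbb E\int_{G(z_\alpha)}^\infty q(x)W_\alpha(x-\ell')\,dx\,d\alpha+\big(\tfrac12+o(1)\big)BL\nu. \tag{13}$$

Fix $\alpha$ and $z=z_\alpha$. For $x\ge z$, we have $\alpha\le F(x)$, so (12) implies
$$|\partial_x\log W_\alpha(x-\ell')|=\frac{1}{K(1-\alpha e^{(\ell'-x)/K})}\le2\eta.$$
Both $G(z)$ and $\bar z$ lie in $[z,z+2B]$, and $\bar z-\ell'=z-\ell$. On this interval, therefore,
$$W_\alpha(x-\ell')=W_\alpha(z-\ell)\,(1+O(B\eta)),\qquad \eta=o(\nu).$$
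Split the inner integral in (13) at $\bar z$. By $\mathbb Eq=1$ and (11), its expectation is at most
$$\int_z^\infty W_\alpha(x-\ell)\,dx+W_\alpha(z-\ell)\big(\delta B\nu/2+o(\nu)\big).$$
Integration over $\alpha$, with (7) and (8), gives
$$D_{X_B}(\ell')\le D_{X_0}(\ell)+\big(\tfrac12+\tfrac\delta2+o(1)\big)BL\nu.$$
The claim follows from $\Psi_K(X_B)\ge\ell'-D_{X_B}(\ell')/L$ once $\nu_0$ is small enough. ∎

### 3.4 Theoretical analysis

**Theorem 3.** Let Assumption 1 hold, let $R$ have a density, and fix $\gamma\in(0,1)$. If $N\to\infty$, $m/\log N\to\infty$ and $m\le N^\gamma$, then
$$s^*(m)=\mu N+(1+o(1))\,\sigma N\sqrt{\frac{\log(N/m)}{m}}. \tag{14}$$

*Proof of Theorem 3.* By Proposition 1, it suffices to study the chain (3). Fix $\delta\in(0,1)$.

*I. Parameters for the lower bound:* Take $B$ and $\nu_0$ from Proposition 3, and set
$$M=m+1,\quad L=(1-\delta)\log(N/m),\quad\nu=\sigma\sqrt{L/M},\quad K=\frac{e^L}{\nu_0\nu}.$$
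Then $\nu\to0$ and $\nu N\to\infty$. Moreover,
$$\frac K{\nu N}=\frac{Me^L}{\nu_0\sigma^2LN}\to0. \tag{15}$$

*II. Contraction within a block:* For any grids and a block starting at step $n$, put $X_j=\rho^{B-j}S_{n+j}+jB/N$. Since $1-\rho^B\le B/N$,
$$X_j\ge X_{j-1}+\rho^{B-j}R_{n+j}+B/N\ge X_{j-1}+R_{n+j}.$$
Propositions 2(a) and 3 give, for every $K'\ge K$,
$$\Psi_{K'}(S_{n+B})\ge\rho^B\,\Psi_{K'\rho^{-B}}(S_n)+B\big(\mu+(1-\delta)\nu-B/N\big). \tag{16}$$

*III. Lower bound:* Iterate (16) backwards from step $k$ over $J=\lfloor k/B\rfloor$ blocks. Since $S_{k-JB}\ge0$, the remaining term is at least
$$\rho^{JB}\Psi_{K\rho^{-JB}}(0)\ge-\pi^2K/(6L).$$
Also, $B\sum_{i<J}\rho^{iB}\ge N_{JB}\ge N-B$. Proposition 2(b) and (15) now give
$$Q_p(S_k)\ge\mu N+(1-\delta-o(1))\,\nu N,$$
uniformly over all grids. Letting $\delta\to0$ proves the lower bound.

*IV. Construction:* Now put $L=\log(N/m)$ and $\nu=\sigma\sqrt{L/m}$. Use the moving lattice with
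$$h=(1+\delta)\nu,\qquad\beta=\mu+h$$
during the last $n=\min\{k,\lceil2N\log N\rceil\}$ steps. Start from $a_{k-n}=N_{k-n}$ and $U_{k-n}=0$.

If $n<k$, then $\rho^k\le N/k\le1/2$. This gives $1-\rho\ge1/(2N)$ and hence $\rho^n\le1/N$. If $n=k$, the initial anchor is zero. In both cases $a_k\le1+\beta N$. By (4), on the event that $U_j<mh$ throughout,
$$S_k\le1+\beta N+mh=\mu N+(1+\delta+o(1))\,\nu N. \tag{17}$$

*V. Probability of leaving the lattice:* Let $\xi=h\lceil(R-\beta)/h\rceil$. Cellwise averaging of the density shows that rounding adds $h/2+o(h)$ in mean. Thus $\mathbb E\xi=-h/2+o(h)$ and $\mathbb E\xi^2\to\sigma^2$. For $\theta=(1+\delta/2)\nu/\sigma^2$ and large $N$,
$$\mathbb Ee^{\theta\xi}=1-\theta\delta\nu/4+o(\nu^2)\le1.$$

We adapt the exponential martingale bound of Kingman (1964). The function $H(x)=e^{\theta x}-1-\theta x$ is nonnegative and vanishes at zero. Therefore,
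$$\mathbb E[H(U_j)\mid U_{j-1}]\le\mathbb E[H(U_{j-1}+\xi)\mid U_{j-1}]\le H(U_{j-1})+\theta h.$$
Since $(1+\delta)L\le\theta mh\le3L$, optional stopping gives
$$\mathbb P\big[\max_jU_j\ge mh\big]\le\frac{n\theta h}{H(mh)}=O\big(L\log N\,e^{-\delta L}\big).$$
This tends to zero because $L\ge(1-\gamma)\log N$. Hence (17) bounds $Q_p(S_k)$. Letting $\delta\to0$ completes the proof. ∎

*Proof of Theorem 2.*

*I. Lower bound:* We may assume $\Gamma_t<\infty$. Let $L=\frac12\log N$ and $K\ge e^L$. Let $F$, $\ell$ and $y$ belong to $\rho S_{j-1}$ as in (7), and let $F^+$ be the distribution function of $S_j$.

We have $F^+(x)\le F(x-t)$ if $x\ge N_j$, and also if $\mathcal G_j$ has no point in $(x-t,x]$. In the remaining case, let $x-d$ be the largest such point, and put $b=\mathbb P[R\ge t-d]$. Then
$$F^+(x)=\mathbb EF(x-d-R)\le bF(x-t)+(1-b)F(x).$$
By (7), $F(x)e^{(\ell+t-x)/K}\le(1-e^{-L})e^{1/K}\le1$. It follows that
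$$1-F^+(x)e^{(\ell+t-x)/K}\ge b\,y(x-t).$$
Take negative logarithms and integrate. Each of the $m$ grid points adds at most $\Gamma_t$ to the barrier, so
$$\Psi_K(S_j)\ge\rho\,\Psi_{K/\rho}(S_{j-1})+t-m\Gamma_t/L.$$
Iterating backwards from $j=k$ and $K=\sqrt N$, and applying Proposition 2(b), yields (5).

*II. Upper bound:* Choose $h\in(0,1)$ with $b:=\mathbb P[R\le1-h]>0$. Put $T=\lceil16\log N/b\rceil$ and $J=\lfloor N/(2T)\rfloor$. Use the lattice with $\beta=1$ during the last $J$ blocks of length $T$, starting from $a=N_{k-JT}$ and $U=0$.

At the start of each block, lower $a$ by $(m-1)h$ and set $U=(m-1)h$. This preserves $S\le a+U$ if $U$ was zero. Within a block, $U$ never increases. It falls by at least $h$ whenever $R_j\le1-h$, until it reaches zero.

Since $m\le bT/2$, Chernoff's bound shows that a block fails to end at $U=0$ with probability at most $e^{-bT/8}\le N^{-2}$. For large $N$, all blocks succeed with probability at least $1-1/N\ge p$. As $\rho^{JT}\ge1-JT/N\ge1/2$, we then have
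$$S_k\le N-(m-1)hJ/2.$$
This proves (6). ∎

### 3.5 Discussion

**Remark 1.** Let $R$ have a density, and let $\varepsilon\to0$ with $\varepsilon\ge N^{-o(1)}$. By (14), the least number of scheduled levels that achieves the backoff $(\mu+\varepsilon)N$ is
$$(1+o(1))\,\sigma^2\varepsilon^{-2}\log N.$$
By Theorem 1, at least $(1-\mu-\varepsilon)N$ fixed levels are needed.

**Remark 2.** The loss comes from what the tube remembers between steps. Hoeffding's inequality, applied directly to (1), certifies the backoff
$$\mu N+\sqrt{(N/2)\log(1/(1-p))}.$$
Under the density assumption, no inductive tube with $N^\gamma$ levels matches this for large $N$, for any fixed $\gamma<1$. Replacing quantiles by a moment bound is therefore far more effective than adding levels.

**Remark 3.** The lower bounds extend to state- and input-dependent disturbance bounds whose quantiles are everywhere at least those of $R$. A tube that is inductive for the larger disturbance is also inductive for $R$. The upper bounds are proved only under Assumption 1.

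**Remark 4.** If $k\le2N\log N$, the lattice of Theorem 3 starts at step zero. One offline schedule then gives $s_j^p\le(\mu+h)N_j+mh$ for every $j\le k$. These probabilities are conditioned on the start of the prediction. We do not claim recursive feasibility for these smaller tubes when the prediction is reset to each measured state. Imposing that requirement can only shrink the class of tubes, so the lower bounds still apply.

## 4. Numerical Example

Schlüter and Allgöwer consider two Gaussian parameters truncated at $1.6$ standard deviations. As an additive analogue, let $R=\|g\|/1.6$, where $g$ is standard normal in $\mathbb R^2$ and conditioned on $\|g\|\le1.6$. Direct integration gives $\mu\approx0.581$, $\sigma\approx0.242$ and $Q_{0.8}(R)\approx0.82$. Also, $\Gamma_1<\infty$. For $p=0.8$, the formulas give the following sizes.

| Tube | Size |
|---|---|
| Robust | $N$ |
| Recursion (2) | $N-0.18$ |
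| Any $m$ fixed levels | at least $N-m$ |
| Best schedule, $2\le m\le\log N$ | $N-\Theta(mN/\log N)$ |
| Best schedule, $\log N\ll m\le N^\gamma$ | $0.581N+(0.242+o(1))N\sqrt{\log(N/m)/m}$ |
| True quantile, with equality in (1) | $0.581N+O(\sqrt N)$ |

The last three rows are asymptotic. They concern slow contraction and long horizons, as produced by fast sampling.

## 5. Conclusion

We have quantified how far additional probability levels can improve a scalar stochastic tube that is verified step by step. Saving a constant fraction of the robust size $N$ requires at least order $N$ fixed levels. For nonconstant i.i.d. disturbance magnitudes, order $\log N$ scheduled levels are necessary and sufficient. For magnitudes with a density and $\log N\ll m\le N^\gamma$, $\gamma<1$, a uniformly spaced moving lattice attains the least possible excess, including its leading constant.

## References

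Cannon, M., Kouvaritakis, B., and Ng, D. (2009). Probabilistic tubes in linear stochastic model predictive control. *Systems & Control Letters*, 58, 747–753.

Cohen, L., Grinshpoun, T., and Weiss, G. (2018). Optimal approximation of random variables for estimating the probability of meeting a plan deadline. *Proc. AAAI Conference on Artificial Intelligence*.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability*, 7, 935–952.

Kingman, J.F.C. (1964). A martingale inequality in the theory of queues. *Proc. Cambridge Philosophical Society*, 60, 359–361.

Köhler, J., Geuss, F., and Zeilinger, M.N. (2023). On stochastic MPC formulations with closed-loop guarantees: Analysis and a unifying framework. arXiv:2304.00069.

Köhler, J., Soloperto, R., Müller, M.A., and Allgöwer, F. (2019). A computationally efficient robust model predictive control framework for uncertain nonlinear systems. arXiv:1910.12081.

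Köhler, J. and Zeilinger, M.N. (2024). Predictive control for nonlinear stochastic systems: Closed-loop guarantees with unbounded noise. arXiv:2407.13257.

Liu, Z., Jafarpour, S., and Chen, Y. (2024). Probabilistic reachability of discrete-time nonlinear stochastic systems. arXiv:2409.09334.

Prokhorov, Yu.V. (1952). A local theorem for densities. *Doklady Akademii Nauk SSSR*, 83, 797–800.

Rowland, M., et al. (2024). An analysis of quantile temporal-difference learning. *Journal of Machine Learning Research*, 25.

Schlüter, H. and Allgöwer, F. (2019). A constraint-tightening approach to nonlinear stochastic model predictive control for systems under general disturbances. arXiv preprint, December 2019.

Štefankovič, D., Vempala, S., and Vigoda, E. (2012). A deterministic polynomial-time approximation scheme for counting knapsack solutions. *SIAM Journal on Computing*, 41, 356–366.

Williamson, R.C. and Downs, T. (1990). Probabilistic arithmetic I: Numerical methods for calculating convolutions and dependency bounds. *International Journal of Approximate Reasoning*, 4, 89–158.
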